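\documentclass{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\topval}[1]{\mathrm{TopVal}_{#1}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dDnnf}{\texttt{d-DNNF}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent\emph{Proof.}}{\hfill$\square$\par\medskip}

\title{Meet-in-the-Middle Lower Bounds for\\ Black-Box Top-$k$ Algorithms on \dDnnf\ Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the $k$ largest distinct values reached by the models of a smooth \dDnnf\ circuit $C$ whose literals take values in a monotone, totally ordered semigroup. Bourhis et al.\ (2022) solve this problem in time $O(|C|\,k^2\log k)$ when the semigroup is almost strictly monotone. We determine the price of dropping that assumption for \emph{black-box} algorithms, which, like theirs, only multiply and compare values. Already for $k=2$, such an algorithm may need $2^{\Omega(|C|)}$ comparisons. On circuits of size at most $s$ with at most $N$ models, the worst-case cost is $\sqrt{kN}\cdot s^{\Theta(\log L)}$ with $L=\log_s(N/k)$, provided that $k\ge2$, that $L$ exceeds an absolute constant, and that $N\le 2^{s^{1/15}}$. When the models encode the labelings of any fixed graph with $m$ labels, we determine the cost for all $2\le k\le N$ up to a factor $O(\log m)$, and it is attained by meeting in the middle across a vertex separator. The lower bounds are unconditional, hold over one fixed semigroup, and allow randomization and unlimited preprocessing of $C$.
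\end{abstract}

\section{Introduction}

This paper is about the limits of \emph{optimization over compiled constraints}. When the same constraints are queried by many users, it can pay to translate them once into a deterministic, decomposable negation normal form (\dDnnf) circuit \citep{DM02}. Each user then supplies a value for every literal and asks for the best models, or for the best values that models can reach.

\citet{B22} treat such queries in a very general setting. Values come from a monotone, totally ordered semigroup $(K,\otimes,<)$, and the value of a model is the product of the values of its literals. On a smooth \dDnnf\ circuit $C$, they find $k$ best models in time $O(|C|\,k\log k)$. They also find the $k$ largest \emph{distinct values} in time $O(|C|\,k^2\log k)$, but only if the semigroup is almost strictly monotone. This excludes, for instance, utilities that saturate. We ask how far the second result can be extended towards the generality of the first.

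Ranked enumeration of models has since been improved by \citet{ABCM24}. This does not answer the question, because exponentially many models may share the best value. The lower bound of \citet{dC20} for pseudo-Boolean constraints shows that, under saturating addition, the best models may have no small circuit, but it does not concern the cost of finding a few values. That task is easily seen to be {\sf NP}-hard: if addition saturates at $\theta+1$, then $\theta$ is a subset sum if and only if it is one of the top-$2$ values. This observation gives neither an unconditional bound nor an exponent.

We obtain both for \emph{black-box} algorithms, which reach the values only through $\otimes$ and $<$. The algorithms of \citet{B22} are of this kind. The closest earlier lower bounds that we know concern linear decision trees over the reals. \citet{E99} proved that $t$-SUM on $m$ numbers needs $\Omega(m^{\lceil t/2\rceil})$ queries, for fixed $t$, if each query involves at most $t$ inputs. \citet{AC05} obtained weaker bounds for slightly wider queries. Such bounds fail once two sums of $t$ inputs can be compared, since $O(m\log^2m)$ queries then suffice \citep{KLM19}. Even subset sum has linear decision trees of polynomial depth \citep{M84}. Black-box algorithms may compare products of any length, so one might expect them to need few comparisons too. We show that monotony alone does not allow this.

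Our results on the top-$k$ values problem are the following. Here $s$ bounds the size of a smooth \dDnnf\ circuit, $N\ge k$ bounds its number of models, and $L=\max(2,\log_s(N/k))$. All lower bounds are for randomized black-box algorithms with $k\ge2$, over one fixed semigroup.
\begin{itemize}
\item For every $\varepsilon>0$, there are circuits with $N=2^{\Theta(|C|)}$ models that require cost $\Omega(N^{-\varepsilon}\sqrt{kN})$. Thus the second best value can require $2^{\Omega(|C|)}$ comparisons, although the best one takes linear time (Corollary~\ref{cor:exp}).
\item Time $\sqrt{kN}\cdot s^{\log L+O(1)}$ suffices over every monotone, totally ordered semigroup (Theorem~\ref{th:upper}). For large $s$ and $ks^2\le N\le2^{s^{1/15}}$, cost $\sqrt{kN}\cdot s^{\Omega(\log L)-1}$ is necessary (Theorem~\ref{th:lower}). So the superpolynomial factor in front of $\sqrt{kN}$ cannot be removed either.
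\item For the labelings of any fixed graph with $m$ labels, the cost is given, up to a factor $O(\log m)$, by a formula in terms of the vertex separators of the graph (Theorem~\ref{th:graph}). For $k=2$, its exponent is that of the algorithm of \citet{AL13} for exact-weight subgraphs.
\end{itemize}
The same method shows that a black-box search for one best model can require $\Omega(|C|/n)$ comparisons on a circuit with $n$ variables, even when $|C|=2^{\Theta(n)}$ and however $C$ is preprocessed (Corollary~\ref{cor:one}).

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:upper} gives the general algorithm. Section~\ref{sec:hide} constructs the semigroup used in the lower bounds. We apply it to graph labelings in Section~\ref{sec:graph} and to worst-case circuits in Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses the restrictions, and Section~\ref{sec:concl} concludes.

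\section{Preliminaries}\label{sec:prelim}

Let $X$ be a finite set of propositional variables. A \emph{term} is a set of literals with at most one literal per variable. It is \emph{complete} if it mentions every variable. We identify assignments with complete terms. Logarithms are in base $2$ unless a base is shown.

\paragraph{\dDnnf\ circuits.}
A \dDnnf\ circuit is a rooted directed acyclic graph with literals at its leaves and $\wedge$ or $\vee$ at its other nodes. The children of a $\wedge$ node have no variable in common (decomposability), and those of a $\vee$ node have no model in common (determinism). The size $|C|$ is the number of arcs. As in \citet{B22}, our \dDnnf\ circuits are binary and \emph{smooth}, meaning that both children of a $\vee$ node mention the same variables. They contain no constants unless they consist of a single leaf, and they mention every variable of $X$.

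For a node or circuit $g$, we write $\Var(g)$ for its variables, $\Mod(g)$ for its models over $\Var(g)$, and $\#g=|\Mod(g)|$. Models can be counted in polynomial time and listed with polynomial delay. If $P$ and $Q$ are nonempty sets of assignments to two complementary subsets of $X$, the \emph{rectangle} $P\times Q$ consists of all unions of a member of $P$ and a member of $Q$.

\paragraph{Top-$k$ values.}

\begin{definition}
A \emph{monotone, totally ordered semigroup} $(K,\otimes,<)$ is a totally ordered set with a commutative and associative operation such that $p\le q$ implies $p\otimes r\le q\otimes r$. It is \emph{strictly monotone} if $p<q$ implies $p\otimes r<q\otimes r$. It is \emph{almost strictly monotone} if it is strictly monotone, possibly after removing an element that is both least and absorptive.
\end{definition}

\begin{definition}
A \emph{value function} $\nu$ maps the literals over $X$ to $K$. The value of a term is the product of the values of its literals. The problem $\topval{k}(\nu,C)$ asks for the $k$ largest elements of $\{\nu(\omega):\omega\in\Mod(C)\}$, or for all of them if there are fewer.
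\end{definition}

\begin{definition}
A \emph{black-box algorithm} starts with one register holding $\nu(\ell)$ for each literal $\ell$. It may put the product of two registers in a new register, compare two registers (learning $<$, $=$ or $>$), and output a register. It has no other access to $K$. In particular, it has no constants from $K$ and cannot inspect how values are encoded. It may be randomized, and it must be correct with probability at least $1/2$ for every $\nu$. Its \emph{cost} is the worst-case number of comparisons and outputs.
\end{definition}

Our lower bounds are on the cost. Products and all other computation are therefore free, and the algorithm may be tailored to $C$ and $k$. Our upper bounds are deterministic and also charge one unit per product.

\begin{example}\label{ex:run}
A customer picks one of three products, of utility $9$, $8$ or $1$, and one of three services, of utility $5$, $4$ or $3$. Each option is a variable, negative literals have value $0$, and $p\otimes q=\min(p+q,10)$. The circuit is a conjunction of two ``exactly one'' constraints. Its top-$2$ values are $10$ and $6$. The top-$2$ values of the two conjuncts are $\{9,8\}$ and $\{5,4\}$, and combining them yields only $10$. Keeping $k$ values per node is thus not enough.
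\end{example}

\section{Computing Top-$k$ Values without Strict Monotony}\label{sec:upper}

We begin with the upper bound against which the lower bounds will be measured.

\begin{theorem}\label{th:upper}
Let $(K,\otimes,<)$ be a monotone, totally ordered semigroup. Let $s\ge2$, $N\ge k\ge1$ and $L=\max(2,\log_s(N/k))$. Let $C$ be a smooth \dDnnf\ circuit of size at most $s$ with at most $N$ models. A black-box algorithm solves $\topval{k}(\nu,C)$ in time $\sqrt{kN}\cdot s^{\log L+O(1)}$.
\end{theorem}

\paragraph{An algorithm for unions of rectangles.}
The basic step is an unbalanced form of the method of \citet{HS74}.

\begin{lemma}\label{lem:mitm}
Suppose that $\Mod(C)=\bigcup_iP_i\times Q_i$ and that the values of the members of all $P_i$ and $Q_i$ are available. Then $\topval{k}(\nu,C)$ can be solved with
$O\bigl(\log(2\,\#C)\sum_i(|P_i|+k|Q_i|)\bigr)$ operations.
\end{lemma}

\begin{proof}
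Sort each $P_i$ by value. For fixed $\beta\in Q_i$, the product $\nu(\alpha)\otimes\nu(\beta)$ is nondecreasing as $\alpha$ runs through this list. (A factor is omitted if its side has no variables.) The largest value is found by pairing each $\beta\in Q_i$ with the last member of $P_i$. Once a value $v$ has been output, a binary search finds, for each $i$ and each $\beta\in Q_i$, the last $\alpha\in P_i$ with $\nu(\alpha)\otimes\nu(\beta)<v$. The largest of these products is the next value. If there is none, we stop.
\end{proof}

\paragraph{Covering a circuit with rectangles.}
We iterate the usual extraction of rectangles from nodes \citep{BCMS16}. As in the simulation of circuits by branching programs of \citet{BL15}, only logarithmically many nodes have to be fixed.

The \emph{certificate} of a model is the tree obtained from the root by following both arcs of each $\wedge$ node and the arc to the satisfied child of each $\vee$ node. For a node $g$, define the circuit $C/g$ as follows. At every $\vee$ node that is a proper ancestor of $g$, delete the arcs to children from which $g$ cannot be reached. Then replace $g$ by the constant true and simplify.

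By decomposability, exactly one child of a $\wedge$ ancestor of $g$ reaches $g$, and the other has no variable in $\Var(g)$. Hence every ancestor loses exactly the variables of $\Var(g)$. By induction over the ancestors, $\Mod(C/g)\times\Mod(g)$ is the set of models whose certificate contains $g$. The same identity at each ancestor shows that determinism is kept. So $C/g$ is a smooth \dDnnf\ circuit over $X\setminus\Var(g)$, no larger than $C$, and $\#(C/g)\le\#C/\#g$.

\begin{lemma}\label{lem:cover}
Let $|C|\le s$ and $\#C\le N$, where $N$ may be real. Let $1\le\rho\le N$ be real and let $j\ge0$ be an integer. Then $\Mod(C)$ is the union of at most $s^j$ rectangles $P\times Q$ with
\[
|Q|\le\rho\qquad\text{and}\qquad |P|\le (N/\rho)\,\rho^{2^{-j}}.
\]
\end{lemma}

\begin{proof}
We use induction on $j$. If $j=0$, take $P=\Mod(C)$. If $\#C\le\rho$, take $Q=\Mod(C)$. In both cases the other side contains only the empty assignment.

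Otherwise, walk down the certificate of a model, moving at each $\wedge$ node to the child with more models (ties are broken in a fixed way). Leaves have one model, so the walk meets an arc $(g,h)$ with $\#g>\rho\ge\#h$. There are at most $s$ such arcs, and we cover the models of each with at most $s^{j-1}$ rectangles contained in $\Mod(C)$.

If $g$ is a $\vee$ node, use $\Mod(C/g)\times\Mod(h)$. Its first side has at most $N/\#g\le N/\rho$ members.

If $g$ is a $\wedge$ node, then $\#h>\sqrt\rho$. Apply the induction hypothesis to $C/h$ with $j-1$, $N'=N/\#h$ and $\rho'=\rho/\#h$, noting that $1\le\rho'\le N'$ and $\rho'<\sqrt\rho$. Replace each resulting rectangle $P\times Q'$ by $P\times(Q'\times\Mod(h))$. The second side has at most $\rho$ members, and
$|P|\le(N'/\rho')(\rho')^{2^{-(j-1)}}\le(N/\rho)\rho^{2^{-j}}$.
\end{proof}

\paragraph{Correctness and complexity.}
Take $\rho=\sqrt{N/k}$ and $j=\lceil\log L\rceil$. Since $\rho\le s^{L/2}$, we have $\rho^{2^{-j}}\le\sqrt s$. Every rectangle of Lemma~\ref{lem:cover} then satisfies $|P|\le\sqrt{skN}$ and $k|Q|\le\sqrt{kN}$. The recursion in the proof produces \dDnnf\ circuits for all sides in time $s^{j+O(1)}$. Each member of a side is listed and evaluated in time $s^{O(1)}$, and $\log\#C\le|X|\le s+1$. Lemma~\ref{lem:mitm} now gives Theorem~\ref{th:upper}.

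\begin{example}
The models in Example~\ref{ex:run} form one rectangle, whose sorted first side has values $1,8,9$. The first round of Lemma~\ref{lem:mitm} outputs $10$. In the second round all three binary searches stop at $1$. They give $6$, $5$ and $4$, so $6$ is output.
\end{example}

\section{Hiding a Model}\label{sec:hide}

All our lower bounds make one secret model slightly better than the other models of the same weight. A \emph{weight function} $w$ assigns a positive integer to each literal, and the weight of a term is the sum of the weights of its literals. A term is \emph{exchangeable} if a different term on the same variables has the same weight.

\begin{theorem}\label{th:hide}
There is a monotone, totally ordered semigroup $K^*$ with the following property. Let $C$ be any circuit, let $w$ be a weight function, and let $\Delta\ge1$. Let $Z$ be a nonempty set of models of $C$ such that every exchangeable term is contained in at most $\Delta$ members of $Z$. Suppose that one of the following holds:
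\begin{itemize}
\item $k\ge2$, and the weights of the members of $Z$ lie among $k-1$ consecutive integers;
\item $k=1$, and all members of $Z$ have maximum weight among the models of $C$.
\end{itemize}
Then every black-box algorithm for $\topval{k}(\cdot,C)$ over $K^*$ has cost at least $|Z|/(4\Delta)$.
\end{theorem}

The proof follows a run on a reference input and treats registers as formal products, as in lower bounds for generic groups \citep{S97}. Planting one object that only a direct comparison can detect is the idea of the hidden path argument of \citet{KKP93}. What we need in addition is a semigroup in which arbitrary products reveal nothing more.

\paragraph{The semigroup.}
The elements of $K^*$ are a symbol $\top$ and the triples $(q,a,f)$, where $q\in[0,1]$ is rational, $a$ is a positive integer, and $f\in\{0,1\}$ is a \emph{flag}. Triples are ordered lexicographically. The element $\top$ is greatest and absorptive. The product of $(q,a,f)$ and $(q',a',f')$ is $\top$ if $q+q'>1$. Otherwise it is
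\[
(q+q',\ aa',\ f''),\qquad\text{where } f''=1 \text{ iff } f=f'=1 \text{ and } \gcd(a,a')=1 .
\]

This operation is commutative. Under either bracketing, a product of three triples is $\top$ exactly when their first components sum to more than $1$. Otherwise its flag is $1$ exactly when all three flags are $1$ and the second components are pairwise coprime. So the operation is associative.

For monotony, let $p\le p'$ and let $r\in K^*$. There is nothing to prove if $p'\otimes r=\top$. Otherwise $p$, $p'$, $r$ and both products are triples. If $p$ and $p'$ differ in their first two components, then $p\otimes r<p'\otimes r$, because addition of rationals and multiplication of positive integers are strictly monotone. If they agree there, their flags are multiplied by the same bit, so $p\otimes r\le p'\otimes r$.

\paragraph{The hard value functions.}
Let $\theta$ be the largest weight in $Z$. Give each variable $x$ its own prime $\pi_x$, and let $\Pi$ be the product of these primes. For $z\in Z$ and a literal $\ell$ on the variable $x$, put
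\[
\nu_z(\ell)=(w(\ell)/\theta,\ \pi_x,\ f),\qquad\text{where } f=1\text{ iff }\ell\in z,
\]
except that $\nu_z(\ell)=\top$ if $w(\ell)>\theta$. Define $\nu_0$ in the same way with all flags $0$.

Every register holds the product of a nonempty multiset $\mu$ of literals, which we call its \emph{monomial}. Whether this product is $\top$, and its first two components if it is not, are the same under $\nu_0$ and under all $\nu_z$. If it is not $\top$, its flag under $\nu_z$ is $1$ exactly when $\mu$ repeats no variable and $\mu\subseteq z$.

In particular $\nu_z(z)=(w(z)/\theta,\Pi,1)$, and $z$ is the only monomial with this value. A model with a larger value has value $\top$ or $(h/\theta,\Pi,0)$ for an integer $h$ with $w(z)<h\le\theta$. In the first case of the theorem there are at most $1+(k-2)$ such values. In the second case no model has a larger value. So on input $\nu_z$, a correct run must output a register whose monomial is $z$.

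\paragraph{Proof of the lower bound.}
Consider an algorithm of cost $T$. By averaging, we can fix its random choices so that it is correct on $\nu_z$ for at least half of the $z\in Z$. Run it on $\nu_0$. At most $2T$ monomials are compared or output. Call $z\in Z$ \emph{exposed} if one of these monomials is a term contained in $z$ that is exchangeable or complete. At most $2T\Delta$ members of $Z$ are exposed.

Suppose that the runs on $\nu_0$ and $\nu_z$ first differ at a comparison of monomials $\mu$ and $\mu'$. The two values must then be triples with the same first two components, and exactly one of them, say that of $\mu$, has flag $1$ under $\nu_z$. So $\mu$ is a term contained in $z$. By unique factorization, $\mu'$ is a term on the same variables. It has the same weight as $\mu$ and differs from it. Thus $\mu$ is exchangeable and $z$ is exposed.

If $z$ is not exposed, the two runs therefore coincide. The monomial $z$ is not output, and the algorithm errs on $\nu_z$. Hence $2T\Delta\ge|Z|/2$, which proves Theorem~\ref{th:hide}.

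\begin{example}
We have $(0,2,0)<(0,2,1)$, but multiplying either element by $(0,2,1)$ gives $(0,4,0)$. In general, a product that uses a variable twice has lost its flag. This is what makes comparisons between long products useless.
\end{example}

\section{Top-$k$ Values of Graph Labelings}\label{sec:graph}

Let $G$ be a graph on the vertices $1,\dots,t$, and let $m\ge2$. A \emph{labeling} is a tuple $u\in\{0,\dots,m-1\}^t$. We use a block of $m$ variables $x_{i,a}$ for each vertex $i$ and a block of $m^2$ variables $y_{ij,a,b}$ for each edge $ij$. The assignment $\omega_u$ makes the variables $x_{i,u_i}$ and $y_{ij,u_i,u_j}$ true and all others false. Let $F(G,m)$ be the set of these $N=m^t$ assignments. A value function can then express preferences on single labels and on pairs of adjacent labels.

If $G$ is a forest, $F(G,m)$ has a smooth \dDnnf\ circuit of size $O(tm^2)$. Let $X_{i,a}$ be the conjunction that makes $x_{i,a}$ true and the rest of its block false, and define $Y_{ij,a,b}$ likewise. By sharing prefixes and suffixes of negative literals, all these conjunctions together have size $O(tm^2)$. Root each tree and put
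\[
D_{i,a}=X_{i,a}\wedge\bigwedge_{j\text{ child of }i}\ \bigvee_b\,(Y_{ij,a,b}\wedge D_{j,b}).
\]
The circuit is the conjunction of $\bigvee_aD_{i,a}$ over all roots $i$. If $G$ has no edges, its size is $O(tm)$.

Call a pair $(A,B)$ of vertex sets \emph{separated} if $A$ and $B$ are disjoint and no edge joins them. Either set may be empty. Define
\[
\Phi=\Phi(G,m,k)=\min_{(A,B)\text{ separated}}\ \max\bigl(k\,m^{t-|A|},\ m^{t-|B|}\bigr).
\]
For $k\le N$ we have $\sqrt{kN}\le\Phi\le N$. Indeed, the two quantities in the maximum have product at least $kN$, and $A$ may be the whole vertex set.

\begin{theorem}\label{th:graph}
Let $G$ be a graph with $t\ge1$ vertices. Let $m\ge2$ and $2\le k\le m^t$. Let $C$ be any circuit with $\Mod(C)=F(G,m)$.
\begin{enumerate}
\item[(a)] Over every monotone, totally ordered semigroup, $\topval{k}(\nu,C)$ can be solved with $O(t(t+\log m)\,\Phi)$ products and comparisons.
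\item[(b)] Over $K^*$, every black-box algorithm has cost at least $\Phi/(192\,t\,2^t)$.
\item[(c)] If $m\ge\max(m_0,t^3)$, where $m_0$ is an absolute constant, then the bound in (b) can be replaced by $\Phi/(288\,t^2)$.
\end{enumerate}
\end{theorem}

\paragraph{An algorithm for graph labelings.}
We adapt the separator algorithm of \citet{AL13}. Let $(A,B)$ attain $\Phi$, and let $S$ be the set of remaining vertices. For each labeling of $S$, the models extending it form a rectangle $P\times Q$. The side $Q$ assigns the blocks of the vertices in $B$ and of the edges meeting $B$, and $P$ assigns the other blocks. Thus $|P|=m^{|A|}$ and $|Q|=m^{|B|}$. Over all rectangles, $\sum|P|=m^{t-|B|}\le\Phi$ and $k\sum|Q|=km^{t-|A|}\le\Phi$.

The values of all $X_{i,a}$ and $Y_{ij,a,b}$ take $O(|X|)$ products, again by sharing prefixes and suffixes. We have $|X|=O(t^2\Phi)$. Indeed, $\Phi\ge m$ always, and $\Phi\ge m^2$ if there is an edge, since that edge avoids $A$ or avoids $B$. Each member of a side is then evaluated with $O(t^2)$ products, and Lemma~\ref{lem:mitm} gives~(a).

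\paragraph{Weights that separate close labelings.}
Given integers $c(i,a)$, write $c(u)=\sum_ic(i,u_i)$. The \emph{distance} between two labelings is the number of vertices on which they differ. The second construction below is a form of Chinese remainder code \citep[see][]{GRS00}.

\begin{lemma}\label{lem:weights}
Let $0\le r\le t$ be an integer. Let $\lambda=2^{t+2}$, or let $\lambda=6t$ and $m\ge\max(m_0,t^3)$. There are integers $0\le c(i,a)<\lambda m^r$ and a set $U$ of at least $m^t/2$ labelings with the following property. If $u\in U$, and $u'$ is any labeling at distance $j$ from $u$ with $1\le j\le r$, then $|c(u)-c(u')|\ge m^{r-j}$.
\end{lemma}

\begin{proof}
Put $\Lambda=\lambda m^r$. For $\lambda=2^{t+2}$, draw the $c(i,a)$ independently and uniformly from $\{0,\dots,\Lambda-1\}$. If $u\ne u'$, one of them occurs in $c(u)$ and not in $c(u')$. So the required inequality fails with probability at most $2m^{r-j}/\Lambda$. For a fixed $u$, it fails for some $u'$ with probability at most
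\[
\sum_{j=1}^r\binom tj m^j\cdot\frac{2m^{r-j}}{\Lambda}\le\frac{2^{t+1}}{\lambda}=\frac12 .
\]
Hence some outcome works for at least half of the labelings $u$.

For $\lambda=6t$, we use a theorem of \citet{I37}: for fixed $5/8<\gamma<1$, the number of primes in $[m,m+m^\gamma]$ is asymptotic to $m^\gamma/\ln m$. As $t\le m^{1/3}$, for a suitable $m_0$ there are distinct primes $p_1,\dots,p_t$ in $[m,m+m^{2/3}]$. Each is at most $m(1+1/t)$. Put $c(i,a)=\lfloor a\Lambda/p_i\rfloor$, and let $U$ contain all labelings.

Suppose that $u$ and $u'$ differ exactly on a set $J$ of $j$ vertices, with $1\le j\le r$. Write $\sum_{i\in J}(u_i-u_i')/p_i$ over the denominator $\prod_{i\in J}p_i$, which is less than $3m^j$. For $i\in J$ we have $0<|u_i-u_i'|<p_i$, so $p_i$ does not divide the numerator. The numerator is therefore nonzero. Rounding changes $c(u)-c(u')$ by less than $t$, so
\[
|c(u)-c(u')|\ge\frac{\Lambda}{3m^j}-t=2t\,m^{r-j}-t\ge m^{r-j}.
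\]
\end{proof}

An algorithm may also compare terms that belong to no model. The next lemma turns label weights into literal weights for which this does not help.

\begin{lemma}\label{lem:literal}
For all nonnegative integers $c(i,a)$, there is a weight function $w$ such that $w(\omega_u)-c(u)$ does not depend on $u$ and the following holds. If $\tau\subseteq\omega_u$ is exchangeable, there is a labeling $u'\ne u$ with $c(u')=c(u)$ such that $\tau$ determines the labels of the vertices in $A=\{i:u_i\ne u_i'\}$ and of all their neighbors.
\end{lemma}

\begin{proof}
The assignments $\omega_u$ are exactly the $0/1$ points at which the affine forms
\[
\sum_ax_{i,a}-1,\qquad \sum_by_{ij,a,b}-x_{i,a},\qquad \sum_ay_{ij,a,b}-x_{j,b}
\]
all vanish. List these forms as $E_1,E_2,\dots$, and take an integer $H>|X|+\sum_{i,a}c(i,a)$. Choose $w$ so that the weight of an assignment is, up to an additive constant,
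\[
\sum_{i,a}c(i,a)\,x_{i,a}+\sum_{e\ge1}H^eE_e .
\]
This prescribes only the differences $w(x)-w(\neg x)$, so all literal weights can be made positive. The first assertion is immediate.

Let $\tau\subseteq\omega_u$ be exchangeable with $\tau'$. Replacing $\tau$ by $\tau'$ in $\omega_u$ gives an assignment $\omega'\ne\omega_u$ of the same weight. The equation $w(\omega')-w(\omega_u)=0$ has the form $d_0+\sum_{e\ge1}H^eE_e(\omega')=0$, where $d_0$ and all $E_e(\omega')$ are integers of absolute value less than $H$. Reducing modulo $H$ repeatedly shows that they are all zero. So $\omega'=\omega_{u'}$ for some $u'\ne u$ with $c(u')=c(u)$.

Finally, $\tau$ contains every literal of $\omega_u$ that is not in $\omega_{u'}$. These include $x_{i,u_i}$ for every $i\in A$ and $y_{ij,u_i,u_j}$ for every edge $ij$ meeting $A$.
\end{proof}

\paragraph{Proof of the lower bounds.}
Let $r$ be the largest integer with $km^{t-r}\ge\Phi$. Since $k\le\Phi\le N$, we have $0\le r\le t$. Take $c$ and $U$ from Lemma~\ref{lem:weights}, and $w$ from Lemma~\ref{lem:literal}. Put
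\[
\kappa=\min(k-1,m^r)\qquad\text{and}\qquad\Psi=\kappa\,m^{t-r}.
\]
Then $\Psi\ge\min(km^{t-r}/2,\,N)\ge\Phi/2$.

The numbers $c(u)$ lie in $[0,t\lambda m^r)$. This range is covered by at most $2t\lambda m^r/\kappa$ windows of $\kappa$ consecutive integers. Choose the window that contains $c(u)$ for the largest number of $u\in U$, and let $Z$ consist of the corresponding models $\omega_u$. Then
\[
|Z|\ge\frac{\Psi}{4t\lambda}.
\]

Let $\tau$ be an exchangeable term contained in some $\omega_u\in Z$, and let $u'$ and $A$ be as in Lemma~\ref{lem:literal}. Since $u\in U$ and $c(u')=c(u)$, we have $|A|>r$. Let $B$ be the set of vertices that are neither in $A$ nor adjacent to $A$, and put $b=|B|$. The pair $(A,B)$ is separated, and $km^{t-|A|}<\Phi$ by the choice of $r$. The definition of $\Phi$ therefore forces $m^{t-b}\ge\Phi$.

The labelings of the members of $Z$ that contain $\tau$ all agree outside $B$. If $b\le r$, their weights are at least $m^{r-b}$ apart, so there are at most $1+\kappa m^{b-r}$ of them. If $b>r$, split them into $m^{b-r}$ classes according to the labels of $b-r$ vertices of $B$. Weights within a class are distinct, so there are at most $\kappa m^{b-r}$ in total. In both cases their number is at most
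\[
1+\kappa m^{b-r}=1+\frac{\Psi}{m^{t-b}}\le1+\frac\Psi\Phi\le\frac{3\Psi}{\Phi}.
\]

Theorem~\ref{th:hide} applies with $\Delta=3\Psi/\Phi$ and gives cost at least $\Phi/(48t\lambda)$. The two choices of $\lambda$ yield (b) and (c). This completes the proof of Theorem~\ref{th:graph}.

\begin{example}
For fixed $t$ and $k=2$, the theorem gives the following costs, up to a factor $O(\log m)$. The constraint of Example~\ref{ex:run} belongs to the first row, with $t=2$ and $m=3$.
\begin{center}
\begin{tabular}{ll}
\toprule
$G$ & cost of the top-$2$ values\\
\midrule
no edges & $m^{\lceil t/2\rceil}$\\
path & $m^{\lceil (t+1)/2\rceil}$\\
complete graph & $m^t$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\paragraph{Two consequences.}
The first shows that almost strict monotony cannot be dropped from the top-$k$ values theorem of \citet{B22}, whatever black-box algorithm is used.

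\begin{corollary}\label{cor:exp}
For every $\varepsilon>0$, there are arbitrarily large smooth \dDnnf\ circuits $C$ with $N=2^{\Theta(|C|)}$ models on which, for all $2\le k\le N$, every black-box algorithm for $\topval{k}$ over $K^*$ has cost $\Omega(N^{-\varepsilon}\sqrt{kN})$. In particular, $\topval{2}$ can require $2^{\Omega(|C|)}$ comparisons.
\end{corollary}

\begin{proof}
Take $G$ without edges, fix an integer $m\ge4^{1/\varepsilon}$, and let $t$ grow. Then $|C|=\Theta(t)$ and $t2^t\le4^t\le N^\varepsilon$. Apply Theorem~\ref{th:graph}(b) and $\Phi\ge\sqrt{kN}$.
\end{proof}

The second concerns their top-$k$ solutions theorem. No preprocessing can reduce its factor $|C|$ to $|C|^{1-\varepsilon}|X|^{O(1)}$ for black-box algorithms, even when $k=1$.

\begin{corollary}\label{cor:one}
Let $t$ be even and $1\le N\le2^t/(8t)$. There is a smooth \dDnnf\ circuit of size $O(tN)$ on $16t$ variables for which every black-box algorithm that finds a best model over $K^*$ makes at least $N/4-1$ comparisons in the worst case.
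\end{corollary}

\begin{proof}
Apply Lemmas~\ref{lem:weights} and~\ref{lem:literal} with no edges, $m=16$, $r=t/2$ and $\lambda=2^{t+2}$. At least $m^t/(2t\lambda m^r)=2^t/(8t)$ members of $U$ have the same weight. Let $Z$ consist of $N$ of the corresponding assignments, and let $C$ be their disjunction.

An exchangeable term contained in a member of $Z$ determines more than $r$ labels, and so leaves fewer than $r$ free. Distinct members of $Z$ are at distance more than $r$, so we may take $\Delta=1$. A best model yields the top-$1$ value at the cost of one output. Apply Theorem~\ref{th:hide} with $k=1$.
\end{proof}

\section{Worst-Case \dDnnf\ Circuits}\label{sec:lower}

Corollary~\ref{cor:exp} accounts for the term $\sqrt{kN}$ in Theorem~\ref{th:upper}. We now show that the factor $s^{\log L}$ is needed too, up to a constant in the exponent.

\begin{theorem}\label{th:lower}
Let $s$ be larger than a suitable absolute constant. Let $k\ge2$ and $ks^2\le N\le2^{s^{1/15}}$, and let $L=\log_s(N/k)$. There is a smooth \dDnnf\ circuit of size at most $s$, with at most $N$ models, on which every black-box algorithm for $\topval{k}$ over $K^*$ has cost at least
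\[
\sqrt{kN}\cdot s^{(\log L)/1800-1}.
\]
\end{theorem}

\paragraph{A tree that cannot be split in a given ratio.}
By Theorem~\ref{th:graph}, we need a tree with no small separator that splits it in the ratio required by $k$. It is well known that bisecting a complete ternary tree cuts logarithmically many edges. The next lemma adapts this to any ratio.

\begin{lemma}\label{lem:tree}
Let $t$ be an integer and let $1\le x\le t/2$ be real. There is a tree on $t$ vertices in which every separated pair $(A,B)$ satisfies
\[
\max(t-x-|A|,\ x-|B|)\ge(\log x)/360 .
\]
\end{lemma}

\begin{proof}
Define reals $n_0=t,n_1,n_2,\dots$ as follows. Let $y_i$ be the distance from $x/n_i$ to the nearest integer. Put $a_i=2$ if $y_i\le2/5$ and $a_i=3$ otherwise, and let $n_{i+1}=n_i/a_i$.

Let $i_0$ be the first index with $x/n_{i_0}\ge1/5$. Then $x/n_{i_0}\le1/2$: either $i_0=0$, or this ratio is twice a number below $1/5$. So $y_{i_0}\ge1/5$ and $n_{i_0}\ge2x$. If $y_i\in[1/5,2/5]$, then $2y_i\in[2/5,4/5]$. If $y_i\in(2/5,1/2]$, then $3y_i\in(6/5,3/2]$. Hence $y_i\ge1/5$ for all $i\ge i_0$. The set $I=\{i\ge i_0:n_i\ge1\}$ has at least $\log_3(2x)$ elements.

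Build the tree from the top, starting with $t$ vertices at depth $0$. A subtree at depth $i$ with $\sigma$ vertices has a root, and its other $\sigma-1$ vertices are divided as evenly as possible among $a_i$ subtrees. Empty subtrees are dropped. All degrees are at most $4$. Every subtree at depth $i$ has size within $2$ of $n_i$, because an error of at most $2$ at depth $i$ gives an error of at most $3/a_i+(a_i-1)/a_i\le2$ at depth $i+1$.

Let $(A,B)$ be separated, and let $D$ be the maximum in the statement. At most $2D$ vertices lie outside $A\cup B$, and $\bigl||B|-x\bigr|\le D$. Let $W$ be the set of lower endpoints of the edges with exactly one endpoint in $B$. Each such edge meets a vertex outside $A\cup B$, so $|W|\le8D$.

Telescoping along paths from the root writes the indicator function of $B$ as a constant $\epsilon\in\{0,1\}$ plus a signed sum of the indicator functions of the subtrees rooted in $W$. Writing $d(v)$ for the depth of $v$, we obtain
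\[
x=\epsilon\,n_0+\sum_{v\in W}\pm\,n_{d(v)}+\eta,\qquad|\eta|\le2|W|+D\le17D .
\]
The ratio $n_l/n_i$ is an integer for $l\le i$ and is at most $2^{i-l}$ for $l>i$. Dividing by $n_i$ therefore gives
\[
y_i\le\sum_{v\in W:\ d(v)>i}2^{\,i-d(v)}+\frac{17D}{n_i}.
\]
Sum this over $i\in I$. Each $v\in W$ contributes at most $1$, and $\sum_{i\in I}1/n_i\le2$. So $|I|/5\le8D+34D$, and $D\ge\log_3(2x)/210\ge(\log x)/360$.
\end{proof}

\paragraph{Proof of the lower bound.}
Put $t=\lceil3\log_sN\rceil$ and $m=\lfloor N^{1/t}\rfloor$. For large $s$ we have
\[
t\le4\log_sN\le\log N\le s^{1/15}\qquad\text{and}\qquad s^{1/5}\le m\le s^{1/3}.
\]
In particular $m\ge\max(m_0,t^3)$. The number $N'=m^t$ satisfies $N\ge N'\ge N(1+1/m)^{-t}\ge N/3$.

Let $x=\frac12\log_m(N'/k)$. Then $x\le t/2$ and $x\ge(3L-1)/2\ge L\ge2$, so also $k\le N'$. Let $G$ be the tree given by Lemma~\ref{lem:tree}. The circuit for $F(G,m)$ has $N'\le N$ models and size $O(tm^2)\le s$.

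Since $k=m^{t-2x}$ and $\sqrt{kN'}=m^{t-x}$, every separated pair satisfies
\[
km^{t-|A|}=\sqrt{kN'}\;m^{t-x-|A|}\qquad\text{and}\qquad m^{t-|B|}=\sqrt{kN'}\;m^{x-|B|}.
\]
Lemma~\ref{lem:tree} thus gives
\[
\Phi\ge\sqrt{kN'}\;m^{(\log x)/360}\ge\sqrt{kN/3}\;s^{(\log L)/1800}.
\]
By Theorem~\ref{th:graph}(c), the cost is at least $\Phi/(288t^2)$. For large $s$ we have $288\sqrt3\,t^2\le s$, and Theorem~\ref{th:lower} follows.

\begin{example}
Take $k=2$ and $N=\lfloor2^{s^{1/15}}\rfloor$. Then $\log L=\Theta(\log s)$. By Theorems~\ref{th:upper} and~\ref{th:lower}, the worst-case black-box cost of the top-$2$ values is $\sqrt N\cdot s^{\Theta(\log s)}$.
\end{example}

\section{Discussion}\label{sec:disc}

The superpolynomial factor in Theorem~\ref{th:lower} comes from decomposable conjunctions. Suppose that every $\wedge$ node has a child with a single model, as in a free binary decision diagram that tests every variable on every path. The arc $(g,h)$ in Lemma~\ref{lem:cover} then always leaves a $\vee$ node. No recursion takes place, and time $\sqrt{kN}\cdot s^{O(1)}$ suffices. Theorem~\ref{th:lower} rules out such a bound for \dDnnf.

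The lower bounds apply to black-box algorithms only. An algorithm that could read the flags of $K^*$ would find the hidden model at once. Our results therefore limit algorithms designed for all monotone semigroups. They do not give time lower bounds for a particular encoded semigroup, such as saturating addition on binary integers.

Two quantitative gaps remain. The coefficient of $\log L$ is $1$ in Theorem~\ref{th:upper} and $1/1800$ in Theorem~\ref{th:lower}, and we have not tried to optimize the latter. Also, Theorem~\ref{th:lower} assumes $N\le2^{s^{1/15}}$. When $N$ is exponential in $s$, Corollary~\ref{cor:exp} matches the upper bound only up to a factor $N^{\varepsilon}$.

\section{Conclusion}\label{sec:concl}

On smooth \dDnnf\ circuits, almost strict monotony makes the top-$2$ values computable in linear time. We have shown that, without it, black-box algorithms can need exponentially many comparisons. Meeting in the middle is then optimal up to a logarithmic factor for the labelings of every fixed graph. For general circuits in the range of Theorem~\ref{th:lower}, with $L$ above an absolute constant, the worst-case black-box cost is $\sqrt{kN}\cdot s^{\Theta(\log L)}$.

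The semigroup $K^*$ violates strict monotony in two ways: it has a greatest absorptive element, and its flags can be erased. It is open whether the first violation alone can force exponentially many comparisons.

\end{document}
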